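\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\pt}{\partial_t}
\newcommand{\LL}[1]{\mathbf{L}^{#1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Long horizon asymptotics of optimal therapies for a parabolic
  glioma model with a fast replicating virus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study the minimization of the tumor mass at a large time $T$ in
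  the parabolic model of glioma virotherapy of Garavello and Rossi. We
  assume that the tumor is initially virus free and grows at a rate
  $r>0$, and that the virus replicates faster than the tumor grows. If
  only uninfected cells are counted, the optimal value is
  $\exp(-(C+o(1))e^{rT})$, with $C$ explicit. We find asymptotic
  equivalents of the optimal value when infected cells are counted too
  and the infusion bound does not exceed an explicit threshold, and
  also when the dose is penalized. In these three cases, optimal
  therapies let the tumor grow, essentially untreated, to a size that
  diverges with $T$, and then destroy it by an outbreak with a
  universal profile. In the second case the threshold is sharp.
\end{abstract}

\section{Introduction}

Unlike an ordinary drug, an oncolytic virus is produced by the tumor it
attacks, since each infected cell releases new viruses when it dies.
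Garavello and Rossi~\cite{GR} described this therapy for glioma by a
parabolic system for uninfected cells, infected cells and free virus,
derived from the ODE models in~\cite{RLLF,RLS}. They studied well
posedness, existence of optimal infusions and first order conditions.
Two of the objectives they propose are the tumor mass at a final time
$T$, without and with a penalty on the dose. Here we ask how small
these objectives can be made when $T$ is large, and what an optimal
therapy does to the tumor in the meantime.

The long time behavior of PDE models of virotherapy has been studied
without optimization, for instance in~\cite{FT,TW}. For ODE models
there is numerical evidence that early and heavy dosing need not be
best. Biesecker et al.~\cite{BKLDB} found that timed injections
outperform continuous infusion and that larger tumors are cheaper to
treat. Jenner, Kim and Frascoli~\cite{JKF} observed that a low viral
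load can be more effective than a high one. The closest rigorous result
that we know concerns chemotherapy: Pouchol et al.~\cite{PCLT} minimize
the final tumor size over long horizons within a class of two-phase
controls, where the first phase serves to select sensitive cells. In
many other long horizon problems, optimal trajectories stay near a
steady state; see~\cite{TZ} for this turnpike property. To our
knowledge, no asymptotics of optimal values or optimal trajectories are
available for the system of~\cite{GR}, even without diffusion.

Our main results hold for an initially virus free tumor, under the
assumption $\kappa>r>0$. Here $r$ is the net growth rate of the tumor
and $\kappa$ is the growth rate of an infection inside a very large
tumor. Let $V(T)$ be the optimal value, $U$ the bound on the infusion
rate and $\delta_2$ the death rate of infected cells.
\begin{enumerate}
\item If only uninfected cells are counted, then
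  $\ln V(T)\sim -Ce^{rT}$, for every $U>0$
  (Theorem~\ref{thm:uninfected}).
\item If all cancer cells are counted, there is a threshold $U_c$. We
  have $V(T)\sim C\,T^{1+\delta_2/r}e^{-\delta_2T}$ for $U<U_c$ and
  $V(T)\sim C(\ln T)^{1+\delta_2/r}e^{-\delta_2T}$ for $U=U_c$. For
  $U>U_c$, the value has order $e^{-\delta_2T}$
  (Theorem~\ref{thm:total}).
\item If a penalty $\iint u^p$ is added to either objective, then
  $V(T)\sim Ce^{-\vartheta T}$ with an explicit $\vartheta>0$
  (Theorem~\ref{thm:dose}).
\end{enumerate}
The constants $C$ are explicit in 1 and 2, and are determined by a
linear problem in 3. Except in case 2 with $U>U_c$, all optimal
therapies behave alike. They tend to zero on bounded time intervals,
the tumor reaches a size that diverges with $T$, and the rescaled
masses of the three populations converge to one explicit profile. In
the exceptional case the tumor mass stays bounded. The assumption
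$\kappa>r$ cannot simply be dropped: if $\kappa<r$, large tumors grow
exponentially under every therapy (Proposition~\ref{prop:slow}).

The main novelty is a sharp inequality, valid for all controls, which
limits the amount of virus that a growing tumor can have produced by a
given time. We identify its cases of asymptotic equality, and we show
that one very small injection attains them in the full parabolic
system. This construction uses spatially constant barriers for the
cooperative subsystem of infected cells and virus, a device also
employed in~\cite{TW}. The limit profile is segregated, as in fast
reaction limits~\cite{HMN}. We do not use optimality conditions, and
the three diffusion coefficients may be different.

Section~\ref{sec:def} presents the problem and the profile.
Section~\ref{sec:seed} constructs the therapies that give the upper
bounds, and Section~\ref{sec:est} proves the estimates behind the lower
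bounds. The main theorems are stated and proved in
Section~\ref{sec:opt}. Appendix~\ref{sec:app} collects the facts on
linear parabolic systems that we need.

\section{Basic definitions and notations}\label{sec:def}

Let $\Omega\subseteq\R^N$, $N\ge1$, be a bounded connected open set
with smooth boundary. We write $\Omega_T=(0,T)\times\Omega$ and
$\av{\phi}=\abs{\Omega}^{-1}\int_\Omega\phi\dd x$. We consider
\begin{equation}\label{eq:model}
  \left\{
    \begin{array}{l}
      \pt\rho_1=d_1\Delta\rho_1+(\alpha-\delta_1)\rho_1-\beta\rho_1v\\
      \pt\rho_2=d_2\Delta\rho_2+\beta\rho_1v-\delta_2\rho_2\\
      \pt v=d_3\Delta v+b\delta_2\rho_2-B\rho_1v-\delta_vv+u,
    \end{array}
  \right.
\end{equation}
where $\rho_1$, $\rho_2$ and $v$ are the densities of uninfected cells,
infected cells and virus. All the coefficients are positive constants,
and~\cite{GR} is the case $d_1=d_2=d_3=1$. Every parabolic equation in
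this paper carries homogeneous Neumann conditions. There is no virus
before the therapy:
\begin{equation}\label{eq:data}
  \rho_1(0)=\rho_{1,o}\in\LL\infty(\Omega;\R_+),\qquad
  m_o:=\av{\rho_{1,o}}>0,\qquad \rho_2(0)=v(0)=0.
\end{equation}
Fix $U>0$, $\gamma_1>0$, $\gamma_2,\gamma_3\ge0$ and $p\ge1$. The set
of controls is $\mathcal U=\LL\infty((0,\infty)\times\Omega;[0,U])$,
and we put
\begin{equation*}
  J_T(u)=\int_\Omega\bigl(\gamma_1\rho_1(T)+\gamma_2\rho_2(T)\bigr)\dd x
  +\gamma_3\int_0^T\!\!\int_\Omega u^p\dd x\dd t,
  \qquad V(T)=\inf_{u\in\mathcal U}J_T(u).
\end{equation*}
The choices $\gamma_3=0$ and $\gamma_3=1$ give the first two
functionals of~\cite[Remark~2]{GR}. Our statements concern all
asymptotically optimal controls, so they apply in particular to
minimizers.

Set
\begin{equation*}
  r=\alpha-\delta_1,\qquad k=\frac{b\beta\delta_2}{B},\qquad
  \kappa=k-\delta_2,\qquad w=\frac\beta B\,v,\qquad g=\frac\beta B\,u.
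\end{equation*}
Then~\eqref{eq:model} becomes
\begin{equation}\label{eq:sys}
  \left\{
    \begin{array}{l}
      \pt\rho_1=d_1\Delta\rho_1+r\rho_1-B\rho_1w\\
      \pt\rho_2=d_2\Delta\rho_2+B\rho_1w-\delta_2\rho_2\\
      \pt w=d_3\Delta w+k\rho_2-B\rho_1w-\delta_vw+g.
    \end{array}
  \right.
\end{equation}
Except in Proposition~\ref{prop:slow}, we assume
\begin{equation}\label{eq:H}
  \kappa>r>0.\tag{H}
\end{equation}

Let $\hat\rho_1$ be the untreated tumor, that is, the solution of
$\pt\hat\rho_1=d_1\Delta\hat\rho_1+r\hat\rho_1$ with datum
$\rho_{1,o}$. Each $u\in\mathcal U$ gives a unique nonnegative weak
solution, bounded on every $\Omega_T$. Indeed, the contraction argument
of~\cite[Theorem~3.1]{GR} treats one equation at a time and applies to
any $d_i>0$. The solution is global because $\rho_1\le\hat\rho_1$, so
that $(\rho_2,w)$ solves a linear system with coefficients bounded on
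$\Omega_T$. This also bounds $\rho_2$ and $w$ on $\Omega_T$, uniformly
in $u$. By comparison,
\begin{equation}\label{eq:sandwich}
  \exp\Bigl(-B\int_0^t\sup_\Omega w\dd s\Bigr)\le
  \frac{\rho_1(t,x)}{\hat\rho_1(t,x)}
  \le\exp\Bigl(-B\int_0^t\inf_\Omega w\dd s\Bigr),\qquad t>0.
\end{equation}

We use the averages
$m=(m_1,m_2,m_3)=(\av{\rho_1},\av{\rho_2},\av w)$ and the quantities
\begin{equation*}
  h=\frac{\kappa-r}{k}\in(0,1),\qquad
  a=\frac{r+\delta_2}{\kappa-r}=\frac1h-1,\qquad
  M(\tau)=h\,m_o\,e^{r\tau},
\end{equation*}
\begin{equation*}
  E(s)=\frac{1-e^{-\delta_vs}}{\delta_v},\qquad
  G(s)=\int_0^se^{-\delta_2(s-\sigma)}E(\sigma)\dd\sigma,\qquad s\ge0.
\end{equation*}
Note that $G'+\delta_2G=E$ and that $G$ increases from $0$ to
$1/(\delta_2\delta_v)$. The \emph{outbreak profile} is the continuous
function $R=(R_1,R_2,R_3)$ given by
\begin{equation}\label{eq:profile}
  R(s)=
  \begin{cases}
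    \bigl((e^{rs}-e^{\kappa s})/h,\ e^{\kappa s},\ 0\bigr),&s\le0,\\
    \bigl(0,\ e^{-\delta_2s},\ kG'(s)\bigr),&s\ge0.
  \end{cases}
\end{equation}

\begin{definition}\label{def:outbreak}
  A family $(u_T)$ in $\mathcal U$ has an \emph{outbreak at time
    $\tau_T$} if, as $T\to\infty$, we have $\tau_T\to\infty$ and the
  corresponding solutions satisfy
  \begin{equation*}
    \frac{m(\tau_T+s)}{M(\tau_T)}\longrightarrow R(s)
    \qquad\text{locally uniformly in }s\in\R.
  \end{equation*}
\end{definition}

Below, $C$ and $c$ are positive constants independent of $T$, of $\tau$
and of the control. The symbol $\sim$ means that the ratio tends to $1$.

\subsection{Origin of the profile}

The following formal argument explains~\eqref{eq:profile} and is not
used in the proofs. While $\rho_1$ is very large, free viruses are
absorbed almost at once, so $B\rho_1w\approx k\rho_2$. Neglecting
diffusion, we get $\pt\rho_2\approx\kappa\rho_2$ and
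$\pt\rho_1\approx r\rho_1-k\rho_2$. Since $\kappa>r$, the infection
catches up with the tumor, and $\rho_1$ vanishes at some time $\tau$.
At that time $\rho_2\approx M(\tau)$. The infected cells then release
an amount of virus of order $M(\tau)$, which is no longer absorbed and
divides $\rho_1$ by a factor exponentially large in $M(\tau)$. Thus a
larger tumor suffers a deeper collapse.

\section{Outbreaks generated by a small injection}\label{sec:seed}

A \emph{seed} is a bounded measurable function $\chi\ge0$ on
$(0,\infty)\times\Omega$ which is not a.e.\ zero and vanishes for large
$t$. Given a seed or a control $\chi$, let $(\hat\rho_2,\hat w)$ solve,
with zero initial data, the linearized system
\begin{equation}\label{eq:lin}
  \left\{
    \begin{array}{l}
      \pt\hat\rho_2=d_2\Delta\hat\rho_2+B\hat\rho_1\hat w-\delta_2\hat\rho_2\\
      \pt\hat w=d_3\Delta\hat w+k\hat\rho_2-B\hat\rho_1\hat w
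      -\delta_v\hat w+\beta\chi/B.
    \end{array}
  \right.
\end{equation}
The function $\hat z=\av{\hat\rho_2+\hat w}$ satisfies
\begin{equation}\label{eq:zhat}
  (e^{-\kappa t}\hat z)'=e^{-\kappa t}
  \bigl(\beta\av\chi/B-(\kappa+\delta_v)\av{\hat w}\bigr).
\end{equation}

\begin{lemma}\label{lem:linearization}
  Fix $t_0>0$ and $q\in\{1,\infty\}$. For $u\in\mathcal U$, let
  $(\hat\rho_2,\hat w)$ solve~\eqref{eq:lin} with $\chi=u$. As
  $\norm u_{\LL1(\Omega_{t_0})}\to0$,
  \begin{equation*}
    \norm{(\rho_2-\hat\rho_2)(t_0)}_{\LL q}+\norm{(w-\hat w)(t_0)}_{\LL q}
    =o\bigl(\norm u_{\LL q(\Omega_{t_0})}\bigr).
  \end{equation*}
\end{lemma}

\begin{proof}
  Since $0\le u\le U$, also $\norm u_{\LL{N+2}(\Omega_{t_0})}\to0$.
  By~\eqref{eq:duhamel}, $w\to0$ uniformly on $\Omega_{t_0}$, and
  $\norm{w(t)}_{\LL q}\le C(t_0)\norm u_{\LL q(\Omega_{t_0})}$.
  By~\eqref{eq:sandwich}, $\rho_1\to\hat\rho_1$ uniformly on
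  $\Omega_{t_0}$. The differences solve~\eqref{eq:lin} with sources
  $\pm B(\rho_1-\hat\rho_1)w$ instead of $\beta\chi/B$, and we
  apply~\eqref{eq:duhamel} once more.
\end{proof}

\begin{lemma}\label{lem:gain}
  For every seed $\chi$ there is $\Lambda(\chi)>0$ such that
  \begin{equation*}
    Y=e^{-\kappa t}\hat\rho_2\qquad\text{and}\qquad
    Z=\frac{Bm_o}{k}\,e^{(r-\kappa)t}\hat w
  \end{equation*}
  both converge to $\Lambda(\chi)$, uniformly on $\Omega$, as
  $t\to\infty$.
\end{lemma}

\begin{proof}
  For large $t$, the pair $(Y,Z)$ solves~\eqref{eq:YZ} with
  \begin{equation*}
    A=Bm_oe^{rt},\qquad P=\frac{\hat\rho_1}{m_oe^{rt}},\qquad
    Q=P+\frac{\delta_v+\kappa-r}{A}.
  \end{equation*}
  By~\eqref{eq:heat}, for $t_0$ large the functions $Y(t_0)$ and
  $Z(t_0)$ have positive lower bounds, and Lemma~\ref{lem:barrier}
  applies for $t\ge t_0$ with $\theta=Ce^{-\lambda t}$. Hence $Y$ and
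  $Z$ stay between two positive constants. By~\eqref{eq:zhat},
  $e^{-\kappa t}\hat z=\av Y+O(e^{-rt})$ is eventually nonincreasing.
  Therefore $\av Y$ has a limit $\Lambda(\chi)>0$.

  With errors uniform in $x$, we now have
  \begin{equation*}
    \pt Y=d_2\Delta Y+k\bigl(Z-Y+o(1)\bigr),\qquad
    \pt Z=d_3\Delta Z+A\bigl(Y-Z+o(1)\bigr).
  \end{equation*}
  Duhamel's formula gives
  \begin{align*}
    Y(t)&=\int_{t_0}^tke^{-k(t-s)}S_2(t-s)Z(s)\dd s+o(1),\\
    Z(t)&=\int_{t_0}^tA(s)e^{-\int_s^tA}\,S_3(t-s)Y(s)\dd s+o(1).
  \end{align*}
  Both weights have total mass tending to $1$, and their mass on any
  bounded interval tends to $0$. Thus $\av Z\to\Lambda(\chi)$. Let
  $D_Y=\limsup_{t\to\infty}\norm{Y-\av Y}_{\LL\infty}$, and define
  $D_Z$ likewise. By~\eqref{eq:heat},
  \begin{equation*}
    D_Z\le D_Y\le D_Z\int_0^\infty ke^{-ks}\min\{1,Ce^{-\lambda s}\}\dd s.
  \end{equation*}
  The integral is less than $1$, so $D_Y=D_Z=0$.
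\end{proof}

Fix a seed $\chi$ and a number $\bar U\in\{0,U\}$. For large $\tau$, the
function
\begin{equation}\label{eq:utau}
  u^\tau=\varepsilon\chi+\bar U\,\mathbf 1_{\{t>\tau\}},\qquad
  \varepsilon=\frac{M(\tau)e^{-\kappa\tau}}{\Lambda(\chi)}
  =\frac{hm_o}{\Lambda(\chi)}\,e^{-(\kappa-r)\tau},
\end{equation}
belongs to $\mathcal U$.

\begin{prop}\label{prop:seed}
  Let $\omega=r+\delta_2-\beta\bar U/\delta_v$ and $M=M(\tau)$. As
  $\tau\to\infty$, the solution with control $u^\tau$ has the following
  properties.
  \begin{enumerate}
  \item[(a)] For each fixed $s>0$,
    $\ln\norm{\rho_1(\tau+s)}_{\LL\infty}\le-BkG(s)M+o(M)$.
  \item[(b)] Fix $c_0\in(0,b\beta/\delta_v)$. Uniformly over all
    $T\ge\tau$ with $\int_0^{T-\tau}e^{\omega s}\dd s\le e^{c_0M}$,
    \begin{equation*}
      e^{\delta_2(T-\tau)}m_1(T)=o(M),\qquad
      e^{\delta_2(T-\tau)}m_2(T)\le M+o(M).
    \end{equation*}
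  \end{enumerate}
\end{prop}

\begin{proof}
  \emph{Step 1: before time $\tau$.} For $s<0$ put
  $\varphi(s)=-\ln(1-e^{(\kappa-r)s})$. Then
  \begin{equation*}
    R_1=\frac{e^{rs-\varphi}}h,\qquad \varphi'=\frac{kR_2}{R_1},\qquad
    \frac{\varphi''}{\varphi'}=\kappa-r+\varphi',\qquad
    0<\varphi\le\frac{\varphi'}{\kappa-r}.
  \end{equation*}
  In this step these functions are evaluated at $s=t-\tau$. Define
  \begin{equation*}
    P=\frac{\rho_1}{MR_1}=\frac{\rho_1e^{\varphi}}{m_oe^{rt}},\quad
    Y=\frac{\rho_2}{MR_2}=\frac{e^{-\kappa t}\rho_2}{\varepsilon\Lambda(\chi)},\quad
    Z=\frac{Bw}{\varphi'}
    =\frac{Bm_oe^{(r-\kappa)t-\varphi}w}{k\,\varepsilon\Lambda(\chi)}.
  \end{equation*}
  After the seed has vanished and before time $\tau$, the pair $(Y,Z)$
  solves~\eqref{eq:YZ} with
  \begin{equation*}
    A=Bm_oe^{rt-\varphi},\qquad Q=P+\frac{\delta_v+\kappa-r+\varphi'}{A}.
  \end{equation*}
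  Fix $s_0>0$. For $t\le\tau-s_0$ we have $A\ge ce^{rt}$ and
  $0\le Q-P\le Ce^{-rt}$, with constants depending on $s_0$.

  Let $L=24+48k/(\kappa-r)$, and take any $\eta>0$ with
  $\eta e^{L\varphi(-s_0)}\le1/10$. We choose first $t_0$ large and
  then $\tau$ large. By Lemmas~\ref{lem:gain}
  and~\ref{lem:linearization}, we then have
  $\abs{\ln Y},\abs{\ln Z}\le2\eta$ at time $t_0$. Suppose that, for
  some $t_1\le\tau-s_0$,
  \begin{equation}\label{eq:boot}
    \abs{\ln Z}\le6\eta e^{L\varphi}\qquad\text{on }[t_0,t_1]\times\Omega.
  \end{equation}
  On this set $\abs{Bw-\varphi'}\le12\eta e^{L\varphi}\varphi'$.
  Moreover, $\varphi(t_0-\tau)$ and $\norm w_{\LL\infty(\Omega_{t_0})}$
  are at most $C(t_0)\varepsilon$. Thus~\eqref{eq:sandwich}
  and~\eqref{eq:heat} bound first $\abs{\ln P}$, and then
  $\abs{\ln Q}$, by
  \begin{equation*}
    \theta(t)=C_1e^{-\lambda t}+C_2\varepsilon
    +\frac{12\eta}{L}\bigl(e^{L\varphi}-1\bigr),\qquad t_0\le t\le t_1.
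  \end{equation*}
  Here $C_1$ does not depend on $t_0$, $t_1$, $\tau$, and $C_2$ does
  not depend on $t_1$, $\tau$. The last term is at most $1/20$. Our
  choice of $t_0$ and $\tau$ therefore ensures $\theta\le1/10$ and
  $\theta'\ge-\lambda\theta\ge-A\theta/4$. Since
  \begin{equation*}
    \frac{e^{L\varphi}-1}{L}\le\varphi e^{L\varphi}
    \le\frac{\varphi'e^{L\varphi}}{\kappa-r}
  \end{equation*}
  and $\varepsilon\tau\to0$, it also ensures
  \begin{align*}
    2\theta(t)+4k\int_{t_0}^t\theta
    &\le\Bigl(2+\frac{4k}\lambda\Bigr)C_1e^{-\lambda t_0}
      +(2+4k\tau)C_2\varepsilon
      +\Bigl(24+\frac{48k}{\kappa-r}\Bigr)\frac{\eta e^{L\varphi}}{L}\\
    &\le\eta+\eta e^{L\varphi}.
  \end{align*}
  Lemma~\ref{lem:barrier} now gives
  $\abs{\ln Y},\abs{\ln Z}\le4\eta e^{L\varphi}$ on $[t_0,t_1]$, which
  is stronger than~\eqref{eq:boot}. By continuity we can take
  $t_1=\tau-s_0$. We also have
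  $\abs{\ln P}\le\theta\le\eta e^{L\varphi}$. As $\eta$ is arbitrarily
  small,
  \begin{equation*}
    M^{-1}\rho_i(\tau-s_0)\to R_i(-s_0)\qquad
    \text{uniformly on }\Omega,\quad i=1,2.
  \end{equation*}

  The functions $e^{-rt}\sup_\Omega\rho_1$ and $e^{-rt}(m_1+m_2)$ are
  nonincreasing, and $e^{\delta_2t}\inf_\Omega\rho_2$ is nondecreasing.
  Letting $\tau\to\infty$ and then $s_0\to0$, we obtain
  \begin{equation}\label{eq:attau}
    \norm{\rho_1(\tau)}_{\LL\infty}=o(M),\qquad
    M':=\inf_\Omega\rho_2(\tau)\sim M,\qquad m_2(\tau)\sim M.
  \end{equation}

  \emph{Step 2: after time $\tau$.} Let $\xi,\zeta\ge0$ solve
  \begin{equation*}
    \xi'=r\xi-B\xi\zeta,\qquad
    \zeta'=kM'e^{-\delta_2s}-B\xi\zeta-\delta_v\zeta+\beta\bar U/B,
  \end{equation*}
  with $\xi(0)=\norm{\rho_1(\tau)}_{\LL\infty}$ and $\zeta(0)=0$. Since
  $\rho_2(\tau+s)\ge M'e^{-\delta_2s}$, the differences
  $D_1=\xi(s)-\rho_1(\tau+s)$ and $D_3=w(\tau+s)-\zeta(s)$ satisfy
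  \begin{align*}
    \partial_sD_1&=d_1\Delta D_1+(r-B\zeta)D_1+B\rho_1D_3,\\
    \partial_sD_3&\ge d_3\Delta D_3+B\zeta D_1-(B\rho_1+\delta_v)D_3.
  \end{align*}
  This system is cooperative, so $\rho_1(\tau+s)\le\xi(s)$ for all
  $s\ge0$.

  Let $I(s)=\int_0^se^{\delta_2\sigma}\xi(\sigma)\dd\sigma$. The
  equation for $\xi$ gives $\int_0^sB\xi\zeta\le\xi(0)+rI(s)$.
  Variation of constants in the equation for $\zeta$ then gives
  \begin{equation*}
    \int_0^s\zeta\ge kM'G(s)+\frac{\beta\bar U}{B\delta_v}\,s-C
    -\frac{\xi(0)+rI(s)}{\delta_v}.
  \end{equation*}
  We insert this in $\ln\xi(s)=\ln\xi(0)+rs-B\int_0^s\zeta$.
  By~\eqref{eq:attau} and the boundedness of $G$,
  \begin{equation}\label{eq:I}
    \ln I'(s)\le\omega s-BkG(s)M+\frac{Br}{\delta_v}I(s)+o(M),
  \end{equation}
  uniformly in $s\ge0$. Since $\xi(s)\le\xi(0)e^{rs}$, both $I$ and
  $I'$ are $o(M)$ on bounded intervals. Hence~\eqref{eq:I}
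  implies~(a).

  For~(b), note that $BkG(\infty)=b\beta/\delta_v$. Choose $\eta>0$ and
  $s_1\ge1$ with $BkG(s_1)\ge c_0+3\eta$. As long as
  $s\in[s_1,T-\tau]$ and $BrI(s)\le\delta_v\eta M$,
  estimate~\eqref{eq:I} yields, for large $\tau$,
  \begin{equation*}
    I'(s)\le e^{\omega s}e^{-(c_0+\eta)M},\qquad\text{and so}\qquad
    I(s)\le I(s_1)+e^{-\eta M}=o(M).
  \end{equation*}
  By continuity these bounds hold on all of $[s_1,T-\tau]$. On that
  interval
  $e^{\omega s}\le e^{\abs\omega}\int_{s-1}^se^{\omega\sigma}\dd\sigma
  \le Ce^{c_0M}$. Therefore $I(T-\tau)$ and $I'(T-\tau)$ are $o(M)$,
  whether or not $T-\tau\ge s_1$. The bound on $I'$ is the first claim
  of~(b). For the second, we integrate
  $(m_1+m_2)'=-\delta_2(m_1+m_2)+(r+\delta_2)m_1$ and get
  \begin{equation*}
    e^{\delta_2(T-\tau)}m_2(T)\le(m_1+m_2)(\tau)+(r+\delta_2)I(T-\tau)
    =M+o(M).\qedhere
  \end{equation*}
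\end{proof}

\section{Estimates for arbitrary controls}\label{sec:est}

Let $u\in\mathcal U$ and $f=B\av{\rho_1w}\ge0$.
Averaging~\eqref{eq:sys} gives
\begin{equation}\label{eq:means}
  m_1'=rm_1-f,\qquad m_2'=f-\delta_2m_2,\qquad
  m_3'=km_2-f-\delta_vm_3+\av g.
\end{equation}
The unknown $f$ drops out of the equations for $z=m_2+m_3$ and
$W=m_1+m_2+az=m_1+m_2/h+am_3$:
\begin{align}
  z'&=\kappa m_2-\delta_vm_3+\av g
      =\kappa z-(\kappa+\delta_v)m_3+\av g,\label{eq:z}\\
  W'&=rW-a(r+\delta_v)m_3+a\av g.\label{eq:W}
\end{align}
It also drops out of the equation for $m_1+m_2$, which we integrate in
two ways:
\begin{align}
  e^{-rt}(m_1+m_2)(t)&=m_o-(r+\delta_2)\int_0^te^{-rs}m_2\dd s,\label{eq:down}\\
  e^{\delta_2t}(m_1+m_2)(t)&=m_o+(r+\delta_2)\int_0^te^{\delta_2s}m_1\dd s.
  \label{eq:up}
\end{align}

The first estimate is a spatial version of Volterra's averaging
argument.

\begin{lemma}\label{lem:jensen}
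  For all $u\in\mathcal U$ and $t\ge1$,
  $\ m_1(t)\ge c\exp\bigl(rt-B\int_0^tm_3\dd s\bigr)$.
\end{lemma}

\begin{proof}
  By~\eqref{eq:sandwich} and~\eqref{eq:heat}, $\rho_1$ has a positive
  lower bound on each set $[1,t]\times\Omega$, independent of $u$.
  Testing its equation with $1/\rho_1$ gives
  \begin{equation*}
    \av{\ln\rho_1}'=d_1\av{\abs{\nabla\ln\rho_1}^2}+r-Bm_3\ge r-Bm_3.
  \end{equation*}
  We integrate on $[1,t]$ and use Jensen's inequality.
\end{proof}

The next inequality is the basis of the sharp constants.

\begin{prop}\label{prop:budget}
  For all $u\in\mathcal U$ and $\tau\ge1$,
  \begin{equation}\label{eq:budget}
    W(\tau)+a(r+\delta_v)\int_0^\tau m_3\dd t
    \le\Bigl(1+\frac C\tau\Bigr)\frac{M(\tau)}h.
  \end{equation}
\end{prop}

\begin{proof}
  By~\eqref{eq:down}, $\int_0^\infty e^{-rt}m_2\dd t\le C$. Since
  $m_3'\le km_2+C$, also $\int_0^\infty e^{-rt}m_3\dd t\le C$. Hence
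  $e^{-rt_1}z(t_1)\le C/\tau$ for some $t_1\in[\tau/4,\tau/2]$,
  and~\eqref{eq:down} gives $e^{-rt_1}W(t_1)\le m_o+C/\tau$.
  Integrating~\eqref{eq:W} on $[t_1,\tau]$, we find
  \begin{equation*}
    W(\tau)+a(r+\delta_v)\int_{t_1}^\tau e^{r(\tau-t)}m_3\dd t
    \le e^{r\tau}\Bigl(m_o+\frac C\tau+Ce^{-r\tau/4}\Bigr).
  \end{equation*}
  To conclude, note that $\int_0^{t_1}m_3\dd t\le Ce^{r\tau/2}$ and
  $m_oe^{r\tau}=M(\tau)/h$.
\end{proof}

In the next three lemmas $(u_T)$ is a family in $\mathcal U$,
$\tau=\tau_T\to\infty$ and $M=M(\tau)$.

\begin{lemma}\label{lem:rigid}
  Assume that $\int_0^\tau m_3\dd t=o(M)$. Then $m_3(\tau)=o(M)$. If
  moreover $m_1(\tau)=o(M)$ and $m_2(\tau)\sim M$, then $(u_T)$ has an
  outbreak at time $\tau$.
\end{lemma}

\begin{proof}
  By~\eqref{eq:down} and~\eqref{eq:means}, $m_3'\le CM$ on $[0,\tau]$.
  For $1\le t\le\tau$ and $0<\eta\le1$, it follows that
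  $m_3(t)\le\eta^{-1}\int_{t-\eta}^tm_3+C\eta M$. Thus $m_3=o(M)$
  uniformly on $[1,\tau]$.

  Under the additional assumptions, $z(\tau)\sim M$ and
  $W(\tau)\sim M/h$. Integrating~\eqref{eq:z} and~\eqref{eq:W}
  backwards, we obtain
  \begin{equation*}
    z(\tau+s)=Me^{\kappa s}+o(M),\qquad W(\tau+s)=Me^{rs}/h+o(M),
  \end{equation*}
  locally uniformly for $s\le0$. This is the required convergence for
  $s\le0$. For bounded $s\ge0$, the first equation in~\eqref{eq:means}
  gives $m_1(\tau+s)=o(M)$ and $\int_\tau^{\tau+s}f=o(M)$. The other
  two equations then give $m_2(\tau+s)=Me^{-\delta_2s}+o(M)$ and
  $m_3(\tau+s)=kMG'(s)+o(M)$.
\end{proof}

\begin{lemma}\label{lem:weighted}
  Assume that $\tau\le T$. Let $\mu<a(r+\delta_v)$, and let $\psi$ be a
  continuous function on a fixed interval containing every
  $[0,T-\tau]$, such that $\sup_{s\ge\eta}e^{rs}\psi(s)<1$ for each
  small $\eta>0$. Set
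  \begin{equation*}
    F=\frac{m_2(\tau)}h+am_3(\tau)+\mu\int_0^\tau m_3\dd t
    +\int_0^{T-\tau}\psi(s)f(\tau+s)\dd s.
  \end{equation*}
  Then $F\le(1+C/\tau)M/h$. If $F\ge M/h-o(M)$, then $(u_T)$ has an
  outbreak at time $\tau$.
\end{lemma}

\begin{proof}
  By~\eqref{eq:means},
  \begin{equation}\label{eq:m1split}
    m_1(\tau)=e^{-r(T-\tau)}m_1(T)+\int_0^{T-\tau}e^{-rs}f(\tau+s)\dd s.
  \end{equation}
  So the left hand side of~\eqref{eq:budget} is the sum of $F$ and of
  the three nonnegative terms
  \begin{equation*}
    \bigl(a(r+\delta_v)-\mu\bigr)\int_0^\tau m_3,\quad
    e^{-r(T-\tau)}m_1(T),\quad
    \int_0^{T-\tau}\bigl(e^{-rs}-\psi(s)\bigr)f(\tau+s)\dd s.
  \end{equation*}
  This proves the inequality. If $F\ge M/h-o(M)$, all three terms are
  $o(M)$. In particular $m_3(\tau)=o(M)$, by Lemma~\ref{lem:rigid}.

  Fix a small $\eta>0$. By the assumption on $\psi$, the part
  $s\ge\eta$ of the integral in~\eqref{eq:m1split} is $o(M)$. The
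  equation for $m_3$, the sign $m_3(\tau+\eta)\ge0$ and~\eqref{eq:down}
  give
  \begin{equation*}
    \int_\tau^{\tau+\eta}f\le m_3(\tau)
    +\int_\tau^{\tau+\eta}\bigl(km_2+\av g\bigr)\le o(M)+C\eta M.
  \end{equation*}
  Hence $m_1(\tau)=o(M)$. It follows that $F=m_2(\tau)/h+o(M)$, so
  $m_2(\tau)\sim M$, and Lemma~\ref{lem:rigid} applies.
\end{proof}

Before an outbreak, the tumor is essentially untreated.

\begin{lemma}\label{lem:untreated}
  Assume that $(u_T)$ has an outbreak at time $\tau$. If $t_T\ge0$ and
  $\tau-t_T\to\infty$, then $e^{-rt}m_1(t)\to m_o$ uniformly on
  $[0,t_T]$. Moreover, $u_T\to0$ in $\LL1(\Omega_{t_0})$ for every
  $t_0>0$.
\end{lemma}

\begin{proof}
  The function $e^{-rt}m_1$ is nonincreasing and starts from $m_o$. For
  fixed $s<0$, its value at $\tau+s$ tends to
  $m_o(1-e^{(\kappa-r)s})$. This gives the first claim. Consequently,
  $\int f\to0$ and $m_2\to0$ on bounded intervals. Let $t_0\ge1$. On
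  $[t_0,t_0+1]$ the function $\rho_1$ has a positive lower bound
  independent of $T$, so $\int_{t_0}^{t_0+1}z\dd t\to0$.
  By~\eqref{eq:z}, $z(t)\ge e^{-\delta_vt}\int_0^t\av g\dd s$, and the
  second claim follows.
\end{proof}

Finally we estimate the infection that a small dose can produce. Define
\begin{equation}\label{eq:Lp}
  \Lambda_p=\sup\Bigl\{\Lambda(\chi)\ :\ \chi\text{ is a seed},\
  \norm\chi_{\LL p((0,\infty)\times\Omega)}=1\Bigr\}.
\end{equation}
This number is positive. It is finite by~\eqref{eq:zhat} and H\"older's
inequality, since $\Lambda(\chi)=\lim_{t\to\infty}e^{-\kappa t}\hat z(t)$.

\begin{lemma}\label{lem:smalldose}
  Let $(u_T)$ be a family in $\mathcal U$ with
  $n_T:=\norm{u_T}_{\LL p(\Omega_T)}\to0$. Then $z\to0$ uniformly on
  bounded intervals. For each $\eta>0$ there is $t_0$ such that, for
  large $T$,
  \begin{equation*}
    z(t)\le(1+\eta)\Lambda_p\,n_T\,e^{\kappa t},\qquad t_0\le t\le T.
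  \end{equation*}
\end{lemma}

\begin{proof}
  By~\eqref{eq:z} and H\"older's inequality,
  \begin{equation}\label{eq:ztail}
    e^{-\kappa t}z(t)\le e^{-\kappa t_0}z(t_0)+Ce^{-\kappa t_0}n_T,
    \qquad 0\le t_0\le t\le T.
  \end{equation}
  The choice $t_0=0$ gives the first claim.

  Now fix $t_0$ so large that $B\hat\rho_1\ge A_0(t):=Bm_oe^{rt}/2$ for
  $t\ge t_0$. Consider~\eqref{eq:lin} with
  $\chi=u_T\mathbf 1_{\{t<t_0\}}$, with the convention $\Lambda(0)=0$.
  Put $z_0=e^{-\kappa t_0}\hat z(t_0)$ and
  $\nu=e^{-\kappa t}\av{\hat w}$. For $t\ge t_0$ we have
  $e^{-\kappa t}\hat z\le z_0$, and therefore $\nu'\le kz_0-A_0\nu$.
  Since $A_0$ increases, this implies $\nu\le kz_0/A_0-(\nu/A_0)'$.
  Hence $\int_{t_0}^\infty\nu\dd t\le Ce^{-rt_0}z_0$,
  and~\eqref{eq:zhat} gives
  \begin{equation*}
    (1-Ce^{-rt_0})\,z_0\le\Lambda(\chi)\le\Lambda_p\,n_T,
  \end{equation*}
  with $C$ independent of $t_0$. By Lemma~\ref{lem:linearization} with
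  $q=1$, we have $e^{-\kappa t_0}z(t_0)=z_0+o(n_T)$. The second claim
  follows from~\eqref{eq:ztail} if $t_0$ is large enough.
\end{proof}

\section{Optimal control over long horizons}\label{sec:opt}

Throughout this section the initial data satisfy~\eqref{eq:data},
$\gamma_1>0$, and limits are taken as $T\to\infty$.

\subsection{The mass of uninfected cells}

\begin{theorem}\label{thm:uninfected}
  Assume~\eqref{eq:H} and $\gamma_2=\gamma_3=0$. The function
  $e^{-rs}G(s)$ has a unique maximum point $s_*>0$, and for every $U>0$
  \begin{equation}\label{eq:V1}
    \ln V(T)\sim-B(\kappa-r)\,m_o\,e^{-rs_*}G(s_*)\,e^{rT}.
  \end{equation}
  Every family $(u_T)$ in $\mathcal U$ with $\ln J_T(u_T)\sim\ln V(T)$
  has an outbreak at time $T-s_*$.
\end{theorem}

\begin{proof}
  We have
  $G'(s)=\int_0^se^{-\delta_2\sigma}e^{-\delta_v(s-\sigma)}\dd\sigma$,
  so that
  \begin{equation*}
    \frac{G''(s)}{G'(s)}=-\delta_v
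    +\Bigl(\int_0^se^{(\delta_2-\delta_v)\sigma}\dd\sigma\Bigr)^{-1}
  \end{equation*}
  is strictly decreasing. Writing $G'(s)=\int_0^s(G''/G')\,G'$, we
  deduce that $(G')^2>GG''$ for $s>0$. Thus $G'/G$ decreases strictly
  from $+\infty$ to $0$, and $s_*$ is the only positive solution of
  $G'=rG$.

  Put $\tau=T-s_*$, $M=M(\tau)$ and $\ell=(\kappa-r)G(s_*)$. Then
  \begin{equation*}
    kG(s_*)=\ell/h,\qquad E(s_*)=(r+\delta_2)G(s_*)=a\ell,
  \end{equation*}
  and the right hand side of~\eqref{eq:V1} equals $-B\ell M/h$.
  Proposition~\ref{prop:seed}(a) gives $\ln V(T)\le-B\ell M/h+o(M)$.

  For an arbitrary control, variation of constants in~\eqref{eq:means}
  gives
  \begin{equation*}
    \int_\tau^Tm_3=kG(s_*)m_2(\tau)+E(s_*)m_3(\tau)
    +\int_0^{s_*}(kG-E)(s_*-s)f(\tau+s)\dd s+O(1).
  \end{equation*}
  Hence $\int_0^Tm_3=\ell F+O(1)$, where $F$ is the quantity of
  Lemma~\ref{lem:weighted} with
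  \begin{equation*}
    \mu=\frac1\ell,\qquad
    \psi(s)=\frac{(\kappa G-G')(s_*-s)}{\ell},\quad 0\le s\le s_*.
  \end{equation*}
  We check the assumptions of that lemma. At the point $s_*$,
  \begin{equation*}
    (r+\delta_v)E-1=rE-E'=r^2G-G''=\frac{(G')^2-GG''}{G}>0,
  \end{equation*}
  which means $\mu<a(r+\delta_v)$. Since $G'\ge rG$ on $[0,s_*]$, we
  also have
  \begin{equation*}
    e^{rs}\psi(s)\le\frac{e^{rs}G(s_*-s)}{G(s_*)}<1,\qquad0<s\le s_*.
  \end{equation*}
  Lemmas~\ref{lem:jensen} and~\ref{lem:weighted} now yield, for all
  $u\in\mathcal U$,
  \begin{equation*}
    \ln J_T(u)\ge-B\ell F-C\ge-(1+C/\tau)B\ell M/h-C.
  \end{equation*}
  This proves~\eqref{eq:V1}. If $\ln J_T(u_T)\sim\ln V(T)$, the first
  inequality gives $F\ge M/h-o(M)$, and Lemma~\ref{lem:weighted}
  provides the outbreak.
\end{proof}

\subsection{The total mass of the tumor}

\begin{theorem}\label{thm:total}
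  Assume~\eqref{eq:H}, $\gamma_2>0$ and $\gamma_3=0$. Let
  $U_c=\delta_v(r+\delta_2)/\beta$.
  \begin{enumerate}
  \item[(i)] Suppose that $U\le U_c$, and set
    \begin{equation*}
      M_T=\frac{U_c-U}{b}\,T\quad\text{if }U<U_c,\qquad
      M_T=\frac{\delta_v}{b\beta}\ln T\quad\text{if }U=U_c.
    \end{equation*}
    Then
    \begin{equation}\label{eq:V2}
      V(T)\sim\gamma_2\abs\Omega\,(hm_o)^{-\delta_2/r}\,
      M_T^{1+\delta_2/r}\,e^{-\delta_2T}.
    \end{equation}
    Every family $(u_T)$ in $\mathcal U$ with $J_T(u_T)\sim V(T)$ has an
    outbreak at time $\tau_T=r^{-1}\ln\bigl(M_T/(hm_o)\bigr)$, and
    satisfies $T^{-1}\int_0^T\av{u_T}\dd t\to U$.
  \item[(ii)] Suppose that $U>U_c$. Then
    $ce^{-\delta_2T}\le V(T)\le Ce^{-\delta_2T}$ for all $T>0$. If
    $J_T(u)\le2V(T)$, then $m_1(t)+m_2(t)\le Ce^{-\delta_2t}$ on
    $[0,T]$.
  \end{enumerate}
\end{theorem}

\begin{proof}
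  Let $\omega=r+\delta_2-\beta U/\delta_v=\beta(U_c-U)/\delta_v$. We use
  the controls~\eqref{eq:utau} with $\bar U=U$.

  \emph{Proof of (i).} We have $M(\tau_T)=M_T$, and the right hand side
  of~\eqref{eq:V2} equals
  $V_0(T):=\gamma_2\abs\Omega M_Te^{-\delta_2(T-\tau_T)}$. By the
  definition of $M_T$,
  \begin{equation}\label{eq:MT}
    \ln\int_0^Te^{\omega t}\dd t\sim\ln\int_1^Te^{\omega t}\dd t
    \sim\frac{b\beta}{\delta_v}M_T.
  \end{equation}
  Given $\eta>0$, choose $\tau$ with $M(\tau)=(1+2\eta)M_T$.
  By~\eqref{eq:MT}, Proposition~\ref{prop:seed}(b) applies for large
  $T$ with $c_0=b\beta/(\delta_v(1+\eta))$. It gives
  \begin{equation*}
    J_T(u^\tau)\le\bigl((1+2\eta)^{1+\delta_2/r}+o(1)\bigr)V_0(T).
  \end{equation*}
  Hence $V(T)\le(1+o(1))V_0(T)$.

  Now let $(u_T)$ be any family with $J_T(u_T)\le(1+o(1))V_0(T)$, and
  write $\tau=\tau_T$, $M=M_T$. Then
  \begin{equation}\label{eq:K}
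    K:=e^{\delta_2(T-\tau)}m_2(T)
    =m_2(\tau)+\int_0^{T-\tau}e^{\delta_2s}f(\tau+s)\dd s\le M+o(M).
  \end{equation}
  Define
  \begin{equation*}
    D=\delta_v\int_0^\tau m_3\dd t+m_3(\tau)+\frac k{\delta_2}m_2(\tau)
    +\frac\kappa{\delta_2}\int_\tau^Tf\dd t.
  \end{equation*}
  We claim that $\delta_v\int_0^tm_3\le D+\int_0^t\av g$ for all
  $t\le T$. This is clear for $t\le\tau$. For $t>\tau$ it follows by
  integrating the first form of~\eqref{eq:z} on $[\tau,t]$, because
  $\delta_2\int_\tau^Tm_2\le m_2(\tau)+\int_\tau^Tf$. Thus
  Lemma~\ref{lem:jensen} gives, for $1\le t\le T$,
  \begin{equation}\label{eq:m1low}
    e^{\delta_2t}m_1(t)\ge c\exp\Bigl(\omega t-\frac{BD}{\delta_v}
    +\frac\beta{\delta_v}\int_0^t\av{U-u_T}\dd s\Bigr).
  \end{equation}
  On the other hand, \eqref{eq:up} and $\gamma_1,\gamma_2>0$ imply
  \begin{equation}\label{eq:m1up}
    e^{\delta_2T}m_1(T)+\int_0^Te^{\delta_2t}m_1\dd t
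    \le Ce^{\delta_2T}J_T(u_T)\le CM^{1+\delta_2/r}.
  \end{equation}
  We integrate~\eqref{eq:m1low} on $[1,T]$ and use~\eqref{eq:m1up},
  \eqref{eq:MT} and $b\beta/B=k/\delta_2$. The result is
  \begin{equation}\label{eq:Dlow}
    D\ge\frac k{\delta_2}M-o(M).
  \end{equation}

  To bound $D$ from above, set
  \begin{equation*}
    c_*=\frac\kappa{\delta_2}-\frac1a=\frac k{\delta_2}-\frac1{ah}
    =\frac{r}{ah\delta_2}>0.
  \end{equation*}
  Then $a(D-c_*K)$ is the quantity $F$ of Lemma~\ref{lem:weighted} with
  \begin{equation*}
    \mu=a\delta_v,\qquad
    \psi(s)=1-\frac{r}{h\delta_2}\bigl(e^{\delta_2s}-1\bigr)\le1-rs.
  \end{equation*}
  The lemma applies, since $e^{rs}(1-rs)$ decreases strictly from $1$.
  It gives
  \begin{equation}\label{eq:Dup}
    D\le c_*K+\frac M{ah}+o(M)=\frac k{\delta_2}M+c_*(K-M)+o(M).
  \end{equation}
  By~\eqref{eq:K}, \eqref{eq:Dlow} and~\eqref{eq:Dup}, we have $K\sim M$
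  and $D\sim kM/\delta_2$.

  The first relation gives $J_T(u_T)\ge(1-o(1))V_0(T)$, which
  proves~\eqref{eq:V2}. The two relations together give $F\sim M/h$,
  which yields the outbreak. Finally, $BD/\delta_v=\omega T+o(T)$.
  So~\eqref{eq:m1low} at $t=T$ and~\eqref{eq:m1up} imply
  $\int_0^T\av{U-u_T}\dd t=o(T)$.

  \emph{Proof of (ii).} Now $\omega<0$. For one fixed large $\tau$,
  Proposition~\ref{prop:seed}(b) applies to all $T\ge\tau$. Hence
  $V(T)\le Ce^{-\delta_2T}$. The other claims hold because
  $e^{\delta_2t}(m_1+m_2)$ is nondecreasing, by~\eqref{eq:up}.
\end{proof}

\begin{remark}
  For $U<U_c$ we have $bM_T=(U_c-U)T$. Each infected cell releases $b$
  viruses, so the tumor is grown just enough to produce the part of the
  dose $U_cT$ that the infusion cannot supply. This happens even for
  $\delta_vr/\beta<U<U_c$, although in that range the tumor free state
  $(0,0,U/\delta_v)$ of~\eqref{eq:model} with $u\equiv U$ is linearly
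  stable.
\end{remark}

\begin{remark}
  In Theorems~\ref{thm:uninfected} and~\ref{thm:total} the seed is
  arbitrary. Taking $\chi=\chi(t)$, we see that~\eqref{eq:V1}
  and~\eqref{eq:V2} still hold if only controls independent of $x$ are
  allowed. These are the intravenous therapies that~\cite{GR} regards
  as more realistic. Moreover, \eqref{eq:V1} is attained by a single
  injection supported in an arbitrarily small ball.
\end{remark}

\subsection{Penalization of the dose}

With $\Lambda_p$ as in~\eqref{eq:Lp}, define
\begin{equation*}
  \Phi_T(\tau)=\gamma_2\abs\Omega M(\tau)e^{-\delta_2(T-\tau)}
  +\gamma_3\Bigl(\frac{M(\tau)e^{-\kappa\tau}}{\Lambda_p}\Bigr)^p,
  \qquad\tau\in\R.
\end{equation*}

\begin{theorem}\label{thm:dose}
  Assume~\eqref{eq:H} and $\gamma_3>0$. Let $\tau_T$ be the minimum
  point of $\Phi_T$ on $(-\infty,T]$. Then, for every $U>0$,
  \begin{equation*}
    V(T)\sim\Phi_T(\tau_T),
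  \end{equation*}
  and every family $(u_T)$ in $\mathcal U$ with $J_T(u_T)\sim V(T)$ has
  an outbreak at time $\tau_T$. If $\gamma_2=0$, then $\tau_T=T$ and
  $V(T)\sim\gamma_3(hm_o/\Lambda_p)^pe^{-p(\kappa-r)T}$. If
  $\gamma_2>0$, there are $\tau_o\in\R$ and $C_o>0$ such that, for
  large $T$,
  \begin{equation*}
    \tau_T=\frac{\delta_2T}{r+\delta_2+p(\kappa-r)}+\tau_o,\qquad
    V(T)\sim C_o\exp\Bigl(-\frac{p(\kappa-r)\,\delta_2T}
    {r+\delta_2+p(\kappa-r)}\Bigr).
  \end{equation*}
\end{theorem}

\begin{proof}
  The function $\Phi_T$ is a linear combination of
  $e^{(r+\delta_2)\tau-\delta_2T}$ and $e^{-p(\kappa-r)\tau}$. This
  gives the formulas for $\tau_T$ and $\Phi_T(\tau_T)$. If $\gamma_2>0$
  and $T$ is large, it also shows that
  \begin{equation}\label{eq:shape}
    s\longmapsto\Phi_T(\tau_T+s)/\Phi_T(\tau_T)
  \end{equation}
  is a strictly convex function, independent of $T$, whose minimum over
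  $\R$ is at $0$.

  \emph{Upper bound.} Given $\eta\in(0,1)$, choose a seed with
  $\norm\chi_{\LL p}=1$ and $\Lambda(\chi)\ge(1-\eta)\Lambda_p$, and
  take $\bar U=0$ in~\eqref{eq:utau}. The dose term of $J_T(u^\tau)$ is
  $\gamma_3\varepsilon^p$. If $\gamma_2>0$, take $\tau=\tau_T$.
  Proposition~\ref{prop:seed}(b) applies because $T=o(M(\tau_T))$, and
  gives $J_T(u^\tau)\le((1-\eta)^{-p}+o(1))\Phi_T(\tau_T)$. If
  $\gamma_2=0$, take $\tau=T-\eta$. By Proposition~\ref{prop:seed}(a)
  the terminal term is doubly exponentially small, so
  $J_T(u^\tau)\le((1-\eta)^{-p}+o(1))\Phi_T(T-\eta)$. Letting
  $\eta\to0$, we get $V(T)\le(1+o(1))\Phi_T(\tau_T)$ in both cases.

  \emph{Lower bound.} Let $(u_T)$ satisfy
  $J_T(u_T)\le(1+o(1))\Phi_T(\tau_T)$, and write $\tau=\tau_T$,
  $M=M(\tau)$. Then $m_1(T)\to0$ and
  $n_T=\norm{u_T}_{\LL p(\Omega_T)}\to0$. For large $T$, both $n_T$ and
  $m_2(T)$ are positive, since otherwise $m_1(T)=m_oe^{rT}$.

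  If $\gamma_2=0$, then~\eqref{eq:down}, the bound $m_2\le z$ and
  Lemma~\ref{lem:smalldose} give
  \begin{equation*}
    m_o\le o(1)+(1+o(1))(1+a)\Lambda_pn_Te^{(\kappa-r)T}.
  \end{equation*}
  This means $\Lambda_pn_T\ge(1-o(1))M(T)e^{-\kappa T}$, and so
  $J_T(u_T)\ge(1-o(1))\Phi_T(T)$.

  If $\gamma_2>0$, then also $m_2(T)\to0$. Define $\tilde\tau\in\R$ and
  $\tilde M>0$ by
  \begin{equation*}
    \tilde M=\Lambda_pn_Te^{\kappa\tilde\tau}
    =m_2(T)e^{\delta_2(T-\tilde\tau)}.
  \end{equation*}
  The function $e^{\delta_2t}m_2$ is nondecreasing and
  $R_2(s)=\min\{e^{\kappa s},e^{-\delta_2s}\}$. With $\eta$ and $t_0$ as
  in Lemma~\ref{lem:smalldose}, we thus have
  $m_2(t)\le(1+\eta)\tilde MR_2(t-\tilde\tau)$ on $[t_0,T]$, while
  $m_2\to0$ on $[0,t_0]$. Since
  $(r+\delta_2)\int_\R e^{-rs}R_2(s)\dd s=1/h$,
  identity~\eqref{eq:down} at $t=T$ gives
  $\tilde M\ge(1-o(1))M(\tilde\tau)$. Therefore
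  \begin{equation*}
    J_T(u_T)\ge\gamma_2\abs\Omega\tilde Me^{-\delta_2(T-\tilde\tau)}
    +\gamma_3\Bigl(\frac{\tilde Me^{-\kappa\tilde\tau}}{\Lambda_p}\Bigr)^p
    \ge(1-o(1))\Phi_T(\tilde\tau)\ge(1-o(1))\Phi_T(\tau).
  \end{equation*}
  This proves $V(T)\sim\Phi_T(\tau_T)$ in both cases.

  \emph{The outbreak.} For the family above, the lower bounds just
  obtained are asymptotic equalities. If $\gamma_2>0$, this forces
  $\tilde M\sim M(\tilde\tau)$ and, by the properties
  of~\eqref{eq:shape}, $\tilde\tau-\tau\to0$. So in both cases
  $\Lambda_pn_T\sim Me^{-\kappa\tau}$, and Lemma~\ref{lem:smalldose}
  yields
  \begin{equation}\label{eq:pos1}
    \int_0^\tau e^{r(\tau-t)}\bigl(z-Me^{\kappa(t-\tau)}\bigr)_+\dd t=o(M).
  \end{equation}
  Moreover,
  \begin{equation}\label{eq:pos2}
    (m_1+m_2)(\tau)\le M+o(M).
  \end{equation}
  For $\gamma_2=0$ this follows from $m_1(T)\to0$ and
  Lemma~\ref{lem:smalldose}. For $\gamma_2>0$ it follows
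  from~\eqref{eq:down} at the times $\tau$ and $T$, because
  $m_2(t)\le(1+o(1))Me^{-\delta_2(t-\tau)}$ on $[\tau,T]$.

  Since $m_2=z-m_3$ and $m_oe^{r\tau}=(1+a)M$, identity~\eqref{eq:down}
  at time $\tau$ gives
  \begin{equation*}
    M-(m_1+m_2)(\tau)+(r+\delta_2)\int_0^\tau e^{r(\tau-t)}
    \bigl(Me^{\kappa(t-\tau)}-z+m_3\bigr)\dd t=o(M).
  \end{equation*}
  Together with~\eqref{eq:pos1} and~\eqref{eq:pos2}, this implies
  \begin{equation*}
    (m_1+m_2)(\tau)\sim M,\quad \int_0^\tau m_3\dd t=o(M),\quad
    \int_{\tau-1}^\tau\bigl|z-Me^{\kappa(t-\tau)}\bigr|\dd t=o(M).
  \end{equation*}
  By~\eqref{eq:z}, $z(t)=z(\tau)e^{\kappa(t-\tau)}+o(M)$ on
  $[\tau-1,\tau]$, and hence $z(\tau)\sim M$. The first part of
  Lemma~\ref{lem:rigid} then gives $m_2(\tau)\sim M$ and
  $m_1(\tau)=o(M)$. Its second part completes the proof.
\end{proof}

\begin{remark}
  In Theorems~\ref{thm:uninfected}, \ref{thm:total}(i)
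  and~\ref{thm:dose}, Lemma~\ref{lem:untreated} shows that optimal
  therapies converge to no therapy at all on bounded time intervals. In
  particular $u\equiv U$ is not optimal for large $T$. The tumor mass
  at the outbreak diverges, so these objectives need a state constraint
  or a running cost if the tumor is to be kept small during the
  treatment. The conclusions rely on the unlimited growth
  in~\eqref{eq:model} and are not clinical recommendations.
\end{remark}

\subsection{Slowly replicating viruses}

\begin{prop}\label{prop:slow}
  Assume $r>0$, $\kappa<r$ and
  $m_o>m_c:=\dfrac{(r+\delta_2)\beta U}{Br(r-\kappa)}$. Then, for all
  $T>0$,
  \begin{equation*}
    \gamma_1\abs\Omega(m_o-m_c)\,e^{rT}\le V(T)
    \le\gamma_1\abs\Omega\,m_o\,e^{rT}.
  \end{equation*}
\end{prop}

\begin{proof}
  The upper bound is $J_T(0)$. Equations~\eqref{eq:means}
  and~\eqref{eq:z} do not depend on~\eqref{eq:H}, and they give
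  $(e^{-rt}z)'\le e^{-rt}\bigl((\kappa-r)m_2+\beta U/B\bigr)$. Hence
  $(r-\kappa)\int_0^\infty e^{-rt}m_2\dd t\le\beta U/(Br)$. Since
  $m_2(t)=\int_0^te^{-\delta_2(t-s)}f(s)\dd s$, we get
  \begin{equation*}
    \int_0^\infty e^{-rt}f\dd t
    =(r+\delta_2)\int_0^\infty e^{-rt}m_2\dd t\le m_c.
  \end{equation*}
  Thus $e^{-rT}m_1(T)=m_o-\int_0^Te^{-rt}f\dd t\ge m_o-m_c$ for every
  control.
\end{proof}

We do not treat the case $\kappa=r$, the case $\kappa<r$ with
$m_o\le m_c$, or tumors that are already infected at time $0$.

\appendix

\section{Preliminary results on linear parabolic systems}\label{sec:app}

The following facts are classical; see~\cite{Davies,LSU}. The Neumann
heat semigroup $S_i(t)=e^{td_i\Delta}$ preserves positivity, constants
and averages, and is a contraction on every $\LL q(\Omega)$. There is
$\lambda>0$, which we take not larger than $r$, such that for $t>0$
\begin{equation}\label{eq:heat}
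  \norm{S_i(t)\phi-\av\phi}_{\LL\infty}\le Ce^{-\lambda t}\norm\phi_{\LL\infty},
  \qquad S_i(t)\phi\ge c(t)\av\phi\quad\text{if }\phi\ge0,
\end{equation}
where $c(t)>0$. Moreover,
$\norm{S_i(t)\phi}_{\LL\infty}\le C(1+t^{-N/(2q)})\norm\phi_{\LL q}$.

Consider on $\Omega_{t_0}$ a system
$\pt y_i=d_i\Delta y_i+\sum_jc_{ij}y_j+\phi_i$, with bounded
coefficients, sources and initial data. Its weak solution is continuous
on $(0,t_0]\times\overline\Omega$. If $y(0)=0$, Duhamel's formula and
Gronwall's inequality give, for $t\le t_0$ and $q\in\{1,\infty\}$,
\begin{equation}\label{eq:duhamel}
  \norm{y(t)}_{\LL q}\le C\norm\phi_{\LL q(\Omega_{t_0})},\qquad
  \norm{y(t)}_{\LL\infty}\le C\norm\phi_{\LL{N+2}(\Omega_{t_0})},
\end{equation}
where $C$ depends on $t_0$ and on the bound for the $c_{ij}$. The
system is \emph{cooperative} if $c_{ij}\ge0$ for $i\ne j$. In that case
nonnegative data and sources give a nonnegative solution, as one sees
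by testing with the negative parts of the $y_i$.

The estimate below is uniform with respect to the size of the
coefficient $A$.

\begin{lemma}\label{lem:barrier}
  Let $A=A(t)>0$ be continuous, and let $(Y,Z)$ solve
  \begin{equation}\label{eq:YZ}
    \pt Y=d_2\Delta Y+k(PZ-Y),\qquad \pt Z=d_3\Delta Z+A(Y-QZ)
  \end{equation}
  on $[t_0,t_1]\times\Omega$, with $P,Q>0$. Suppose that a $C^1$
  function $\theta=\theta(t)$ satisfies
  \begin{equation*}
    \abs{\ln P},\ \abs{\ln Q}\le\theta\le\tfrac1{10},\qquad
    \theta'\ge-\tfrac14A\theta.
  \end{equation*}
  If $0<c_-\le Y(t_0),Z(t_0)\le c_+$, then on $[t_0,t_1]\times\Omega$
  \begin{equation*}
    c_-e^{-\Theta}\le Y,Z\le c_+e^{\Theta},\qquad
    \Theta(t)=2\theta(t)+4k\int_{t_0}^t\theta\dd s.
  \end{equation*}
\end{lemma}

\begin{proof}
  Let $H(t)=4k\int_{t_0}^t\theta\dd s$. Since $0\le\theta\le1/10$,
  \begin{align*}
    H'&\ge k(e^{3\theta}-1),&
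    H'+2\theta'&\ge-\tfrac12A\theta\ge A(e^{-2\theta}-e^{-\theta}),\\
    -H'&\le k(e^{-3\theta}-1),&
    -H'-2\theta'&\le\tfrac12A\theta\le A(e^{2\theta}-e^{\theta}).
  \end{align*}
  By the first line, $c_+(e^{H},e^{H+2\theta})$ is a supersolution of
  the cooperative system~\eqref{eq:YZ}. By the second line,
  $c_-(e^{-H},e^{-H-2\theta})$ is a subsolution. The comparison
  principle gives the result.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BKLDB}
M.~Biesecker, J.-H. Kimn, H.~Lu, D.~Dingli, and \v Z.~Bajzer.
Optimization of virotherapy for cancer.
\emph{Bull. Math. Biol.}, 72:469--489, 2010.

\bibitem{Davies}
E.~B. Davies.
\emph{Heat Kernels and Spectral Theory}.
Cambridge University Press, 1989.

\bibitem{FT}
A.~Friedman and Y.~Tao.
Analysis of a model of a virus that replicates selectively in tumor cells.
\emph{J. Math. Biol.}, 47:391--423, 2003.

\bibitem{GR}
M.~Garavello and E.~Rossi.
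Optimal control problems for a parabolic system modeling glioma therapy.
arXiv:2212.01064, 2022.

\bibitem{HMN}
D.~Hilhorst, M.~Mimura, and H.~Ninomiya.
Fast reaction limit of competition-diffusion systems.
In \emph{Handbook of Differential Equations: Evolutionary Equations},
vol.~5. Elsevier, 2009.

\bibitem{JKF}
A.~L. Jenner, P.~S. Kim, and F.~Frascoli.
Oncolytic virotherapy for tumours following a Gompertz growth law.
\emph{J. Theoret. Biol.}, 480:129--140, 2019. arXiv:2109.14190.

\bibitem{LSU}
O.~A. Lady\v zenskaja, V.~A. Solonnikov, and N.~N. Ural'ceva.
\emph{Linear and Quasilinear Equations of Parabolic Type}.
American Mathematical Society, 1968.

\bibitem{PCLT}
C.~Pouchol, J.~Clairambault, A.~Lorz, and E.~Tr\'elat.
Asymptotic analysis and optimal control of an integro-differential system
modelling healthy and cancer cells exposed to chemotherapy.
\emph{J. Math. Pures Appl.}, 116:268--308, 2018. arXiv:1612.04698.

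\bibitem{RLLF}
E.~Ratajczyk, U.~Ledzewicz, M.~Leszczy\'nski, and A.~Friedman.
The role of TNF-$\alpha$ inhibitor in glioma virotherapy: a mathematical model.
\emph{Math. Biosci. Eng.}, 14:305--319, 2017.

\bibitem{RLS}
E.~Ratajczyk, U.~Ledzewicz, and H.~Sch\"attler.
Optimal control for a mathematical model of glioma treatment with oncolytic
therapy and TNF-$\alpha$ inhibitors.
\emph{J. Optim. Theory Appl.}, 176:456--477, 2018.

\bibitem{TW}
Y.~Tao and M.~Winkler.
Asymptotic stability of spatial homogeneity in a haptotaxis model for
oncolytic virotherapy. arXiv:2006.05293, 2020.

\bibitem{TZ}
E.~Tr\'elat and E.~Zuazua.
The turnpike property in finite-dimensional nonlinear optimal control.
\emph{J. Differential Equations}, 258:81--114, 2015.

\end{thebibliography}

\end{document}
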